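# The Price of Convexity: The Jensen Gap Determines Which Lipschitz Convex CMDPs Are Learnable Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with a convex objective or constraint must evaluate a nonlinear function of a distribution seen only through samples. We study the cost of this step for each Lipschitz convex criterion separately. We assume single-policy coverage with constant $C$, a known behavior policy, a realizable importance-weight class and a complete discriminator class.

The cost is governed by the *Jensen gap* $\Gamma_m(h,p)=\mathbb E\,h(\hat p_m)-h(p)$, where $\hat p_m$ is the empirical law of $m$ draws from the target policy's outcome law $p$. With $n$ transitions, a plug-in program loses at most the gap at $m=\lfloor n/C\rfloor$, plus the usual term of order $1/((1-\gamma)\sqrt n)$. Conversely, for **every** criterion and **every** $p$, each algorithm loses, on some instance and up to $O(\varepsilon)$, the gap at $m=(n/C)\log(n/C)\,\mathrm{poly}(1/\varepsilon)$. This needs $C,\,n/C\ge2$ for constraints and $C,\,n/C\gtrsim1/\varepsilon$ for objectives. Hence a family of criteria is learnable independently of the number of states exactly when its Jensen gaps vanish uniformly.

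The same argument shows that, for any functional of a distribution that is Lipschitz in total variation, the plug-in estimator is sample-optimal at fixed accuracy up to a logarithmic factor and a factor of three in the error.

## 1 Introduction

A convex constrained Markov decision process (CMDP) minimizes a convex function of the occupancy measure subject to a convex constraint. The model includes imitation, exploration and distributional safety requirements [Hazan et al., 2019, Zahavy et al., 2021]. Zhang et al. [2024] asked whether it can be solved from a dataset that covers only a good policy, with function approximation removing the dependence on the number of states.

They evaluate the criteria at an importance-weighted empirical measure and state a rate of $O(1/((1-\gamma)\sqrt n))$ for Lipschitz convex criteria. The norm is left unspecified, and the evaluation step applies a scalar concentration inequality to a vector. That step has the right order for the Euclidean norm. It fails for total variation, which is one of their motivating examples.

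This leaves the underlying question open. Plug-in estimators are often suboptimal, so their failure does not exclude a better method. A worst-case lower bound would not settle the matter either, because a user has one particular criterion. We ask how much data a *given* convex criterion requires. Our contributions are as follows (see Table 1).

- **A lower bound for every criterion.** For each Lipschitz criterion and each outcome law, we lower-bound the error of all algorithms by the Jensen gap at a somewhat larger sample size (Theorem 2). At fixed accuracy the enlargement is logarithmic. The bound is worst-case over MDPs, and the hard instances satisfy coverage, realizability and completeness.
- **A characterization of learnability.** Under those assumptions a plug-in program attains the Jensen gap, up to the usual $n^{-1/2}$ term (Theorem 1). The two bounds give a necessary and sufficient condition for state-independent sample complexity (Corollary 1). They also give the exact rate exponents for $\ell_q$ and Wasserstein criteria (Section 5).
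- **Near-optimality of plug-in estimation.** Suppose a functional is 1-Lipschitz in total variation and can be estimated to accuracy $\varepsilon$ from $n$ samples at every distribution. Then the plug-in reaches accuracy $3\varepsilon$ from $O(n\log n/\varepsilon+1/\varepsilon^2)$ samples (Theorem 3). No symmetry, additivity or convexity is needed.

**Table 1:** Results with importance-weight classes under partial coverage. Class sizes and logarithms are suppressed in the $n^{-1/2}$ terms.

| Work | Criteria | Upper bound | Lower bound for each convex criterion |
|---|---|---|---|
| Ozdaglar et al. [2023] | Linear | $n^{-1/2}$ | None |
| Ko et al. [2025] | Linear, constrained | $n^{-1/2}$ | None |
| Zhang et al. [2024] | Convex, norm unspecified | $n^{-1/2}$ (as stated) | None |
| This paper | Convex, Lipschitz in total variation | $\Gamma_{\lfloor n/C\rfloor}+n^{-1/2}$ | $\Gamma_m-O(\varepsilon)$, with $m$ as in Theorem 2 |

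### 1.1 Related Work

**Offline RL:** Importance-weight formulations under single-policy coverage were developed by Zhan et al. [2022] and Ozdaglar et al. [2023]. Our flow test and its error bound come from the latter. Chen et al. [2022] and Ko et al. [2025] treat linear constraints. Van der Laan and Kallus [2026] remove completeness from the estimation of an occupancy ratio. The obstacle studied here remains even when the ratios are known exactly.

**Convex MDP:** Mutti et al. [2023] study the expected utility of an empirical occupancy as an objective in its own right. Here a quantity of that kind appears as a statistical limit for the ordinary objective. Our upper bound uses the one-sided bias of sample approximations, which is familiar from stochastic programming [Mak et al., 1999].

**Functional estimation:** Moment-matching lower bounds and their duality with polynomial approximation are established tools [Lepski et al., 1999, Wu and Yang, 2016, Polyanskiy and Wu, 2019]. The closest precedent is Valiant [2011], who matches moments by a small perturbation to obtain a general theorem for continuous *symmetric* properties. Other results treat particular distances [Valiant and Valiant, 2011, Jiao et al., 2018, Liang, 2019, Niles-Weed and Rigollet, 2022]. Our addition is a construction that does not depend on the functional: it makes an arbitrary distribution look like its own empirical measure. To our knowledge, the resulting bound for all Lipschitz functionals is new.

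## 2 Problem Setup

### 2.1 Convex CMDP problem

Consider a finite MDP $(\mathcal S,\mathcal A,T,\gamma,\mu_0)$ with occupancy measures
$$d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a).$$
A *criterion* consists of a finite outcome set $\mathcal Z$, a known map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathcal Z$, and a known function $h$ on the simplex $\Delta(\mathcal Z)$. The *outcome law* $\nu^h_\pi$ is the law of $\phi(s,a,s')$ for $(s,a)\sim d_\pi$ and $s'\sim T(\cdot|s,a)$. We put $J_h(\pi)=h(\nu^h_\pi)$ and drop the superscript when it is clear.

Given criteria $f$ and $g$, the problem is
$$\min_\pi J_f(\pi)\quad\text{s.t.}\quad J_g(\pi)\le\tau.$$
Taking $\phi(s,a,s')=(s,a)$ gives the problem of Zhang et al. [2024].

**Assumption 1 (Lipschitz convex criteria).** *Each $h\in\{f,g\}$ is convex and satisfies $|h(p)-h(p')|\le\|p-p'\|$ for some seminorm with $\|\delta_z-\delta_{z'}\|\le1$ for all $z,z'$.*

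Such a seminorm obeys $\|p-p'\|\le\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$, so total variation is the weakest choice. After adding a constant, $h$ takes values in $[0,1]$.

**Definition 1 (Jensen gap).** *Let $\hat p_m$ be the empirical law of $m$ independent draws from $p$. Set*
$$\Gamma_m(h,p)=\mathbb E\,h(\hat p_m)-h(p),\qquad B_m(p)=\mathbb E\|\hat p_m-p\|.$$

We use three elementary facts.

1. Under Assumption 1, $0\le\Gamma_m\le B_m\le1$. Both sequences are nonincreasing, because $\hat p_{m+1}$ is the average of its leave-one-out versions.
2. The sequence $mB_m$ is nondecreasing, by Jensen's inequality.
3. The map $p\mapsto\Gamma_m(h,p)$ is 2-Lipschitz in total variation, by coupling the draws.

### 2.2 Offline Reinforcement Learning

The dataset consists of $n$ independent transitions with $(s_i,a_i)\sim\mu$ and $s_i'\sim T(\cdot|s_i,a_i)$. The learner knows $\mu_0$ and the behavior policy $\pi_\mu(a|s)=\mu(a|s)$, but neither $T$ nor $\mu$. Zhang et al. [2024] write their empirical flow matrix with the true kernel. We use sampled next states, since with known $T$ the problem above needs no data.

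The learner is given a weight class $\mathcal W$ and a discriminator class $\mathcal X$. For a weight $w$, define the flow residual
$$e_w(s')=\sum_a\mu(s',a)w(s',a)-\gamma\sum_{s,a}\mu(s,a)w(s,a)T(s'|s,a)-(1-\gamma)\mu_0(s').$$

**Assumption 2 (Boundedness).** *The classes $\mathcal W\subset[0,C]^{\mathcal S\times\mathcal A}$ and $\mathcal X\subset[-1,1]^{\mathcal S}$ are finite.*

**Assumption 3 (Completeness).** *For each $w\in\mathcal W$, some $x\in\mathcal X$ has $\langle x,e_w\rangle=\|e_w\|_1$.*

**Definition 2 (Represented policy).** *A policy $\pi$ is represented if $d_\pi=\mu\cdot w$ for some $w\in\mathcal W$.*

Being represented combines concentrability and realizability for that one policy. An *instance* means a problem satisfying Assumptions 1–3. We write $n_C=n/C$.

## 3 Algorithm Design and Main Results

### 3.1 Algorithm Design

Extend $h$ to nonnegative measures by $\tilde h(v)=|v|\,h(v/|v|)$ and $\tilde h(0)=0$, where $|v|$ is the total mass. With $w_i=w(s_i,a_i)$, define
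$$\hat\nu_w=\frac1n\sum_iw_i\,\delta_{\phi(s_i,a_i,s_i')},\qquad \hat e(w,x)=\frac1n\sum_iw_i\big(x(s_i)-\gamma x(s_i')\big)-(1-\gamma)\langle\mu_0,x\rangle.$$
For $\delta\in(0,1)$, put
$$\ell=\log\frac{2|\mathcal W|(|\mathcal X|+3)}{\delta},\qquad\zeta=3\sqrt{\frac{C\ell}{n}},\qquad U_h(w)=\tilde h(\hat\nu_w)+\frac{5\zeta}{1-\gamma}.$$

**Algorithm 1: Plug-in program**

1. Say that $w\in\mathcal W$ *passes* if $\frac1n\sum_iw_i\le2$ and $\max_{x\in\mathcal X}\hat e(w,x)\le2\zeta$.
2. Among passing $w$ with $U_g(w)\le\tau$, choose $\hat w$ minimizing $U_f(w)$. If there is none, abstain.
3. Return $\hat\pi=\pi_{\hat w}$, where $\pi_w(a|s)\propto w(s,a)\pi_\mu(a|s)$, taken uniform if the normalizer vanishes.

This is a small modification of the program of Zhang et al. [2024]. Our main concern is whether any other method can do substantially better.

### 3.2 Theoretical Results

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold and $n\ge81C\ell$. With probability at least $1-\delta$, both statements below hold.*

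*(a) Any returned policy satisfies $J_g(\hat\pi)\le\tau$.*

*(b) For every represented $\pi$ with $J_g(\pi)+\Gamma_{\lfloor n_C\rfloor}(g,\nu^g_\pi)+7\zeta/(1-\gamma)\le\tau$, the algorithm returns a policy, and*
$$J_f(\hat\pi)-J_f(\pi)\le\Gamma_{\lfloor n_C\rfloor}(f,\nu^f_\pi)+\frac{7\zeta}{1-\gamma}.$$

Only the comparator's Jensen gaps appear. To compete with a feasible policy that has no margin, raise $\tau$ by the margin required in (b) and accept that much violation.

Our main result shows that the gaps cannot be avoided, whatever the criterion.

**Theorem 2 (Lower bound for every criterion).** *There is a universal constant $c$ with the following property. Fix any $h$ as in Assumption 1, any $p\in\Delta(\mathcal Z)$, $\gamma\in[0,1)$, $\varepsilon\in(0,1]$, and an even integer $K$ with $2\le K\le\min\{C,n_C\}$. For an integer*
$$m\ge\frac{cK^2\,n_C\log n_C}{\varepsilon},$$
*set*
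$$k=\Big\lceil\frac{\varepsilon n_C}{c\log n_C}\Big\rceil,\qquad\rho=\varepsilon B_k(p)+\frac{100}{\sqrt m},\qquad D(\theta)=\Gamma_m(h,p)-\theta B_m(p)-3\rho.$$

*(a) **Objectives.** For every algorithm there is an unconstrained instance with $f=h$, $|\mathcal W|=K$ and $|\mathcal X|=1$, and a represented $\pi$ with $\mathrm{TV}(\nu^f_\pi,p)\le\varepsilon$, on which the following has probability at least $2/5$: the algorithm abstains, or*
$$J_f(\hat\pi)-J_f(\pi)\ge D\big(2/(K+2)\big).$$

*(b) **Constraints.** Let $K=2$ and $\theta\in(0,1)$. For every algorithm there is an instance with $g=h$, a linear objective, $|\mathcal W|=2$ and $|\mathcal X|=1$, and a feasible represented $\pi$ with $\mathrm{TV}(\nu^g_\pi,p)\le\varepsilon$, on which the following has probability at least $2/5$: the algorithm abstains, or*
$$J_f(\hat\pi)-J_f(\pi)>\theta,\qquad\text{or}\qquad J_g(\hat\pi)-\tau\ge D(\theta).$$

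The algorithm may be tailored to $h$ and $p$. To compare with Theorem 1, bound each $B_j$ by 1.

- For constraints, take $\theta=\varepsilon$. The lower bound is $\Gamma_m(h,p)-O(\varepsilon)$ with $m=O(n_C\log n_C/\varepsilon+1/\varepsilon^2)$.
- For objectives, take $K\asymp1/\varepsilon$. The same bound holds with $m=O(n_C\log n_C/\varepsilon^3)$.

By Fact 3, the comparator's gap in Theorem 1 is at most $\Gamma_{\lfloor n_C\rfloor}(h,p)+2\varepsilon$. Thus at fixed accuracy the two theorems involve the same gap, at sample sizes that differ by a logarithmic factor.

Call a family $\mathcal F$ of functions satisfying Assumption 1, on outcome sets of any finite size, *learnable* if the following holds. For every $\varepsilon,\gamma,C$ and bound on $|\mathcal W|,|\mathcal X|$, there are a sample size and an algorithm that succeed with probability at least $2/3$ on all instances with $f,g\in\mathcal F$ and a feasible represented policy. Success means violation at most $\varepsilon$ and objective within $\varepsilon$ of the best feasible represented policy.

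**Corollary 1 (Characterization).** *The family $\mathcal F$ is learnable if and only if*
$$\lim_{m\to\infty}\ \sup_{h\in\mathcal F}\ \sup_p\ \Gamma_m(h,p)=0.$$

The construction behind Theorem 2 also yields a purely statistical result.

**Theorem 3 (Plug-in estimation).** *There is a universal constant $c'$ with the following property. Let $\mathcal Z$ be finite and let $h:\Delta(\mathcal Z)\to\mathbb R$ be 1-Lipschitz in total variation, not necessarily convex. Let $\varepsilon\in(0,1]$. Suppose some estimator using $n\ge2$ samples has error at most $\varepsilon$ with probability at least $2/3$, at every distribution. Then*
$$\sup_p\ \mathbb E|h(\hat p_m)-h(p)|\le3\varepsilon\qquad\text{for all }m\ge c'\Big(\frac{n\log n}{\varepsilon}+\frac1{\varepsilon^2}\Big).$$

**Remark 1.** Neither factor in $\log n/\varepsilon$ can be deleted. The distance to uniformity can be estimated at fixed accuracy from $O(|\mathcal Z|/\log|\mathcal Z|)$ samples, while the plug-in needs $\Omega(|\mathcal Z|)$ [Valiant and Valiant, 2011, Jiao et al., 2018].

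For the other factor, take $h(p)=n^{-1}\sum_z(1-(1-p(z))^n)$. The fraction of distinct values in $n$ draws estimates it with error $O(n^{-1/2})$. For $p$ uniform on a very large set, $h(p)$ is arbitrarily close to 1. However, $h(\hat p_m)\le\frac mn(1-(1-\frac1m)^n)\le1-\frac{n-1}{3m}$ for $m\ge n$.

## 4 Theoretical Analysis

This section states the key lemmas and proves Theorem 1 from them. All remaining proofs are in the appendix.

**The upper bound.** Let $\nu_w=\mathbb E\hat\nu_w$. We split the error of the plug-in value into three terms:
$$J_h(\pi_w)-\tilde h(\hat\nu_w)=\underbrace{J_h(\pi_w)-\tilde h(\nu_w)}_{\rm I}+\underbrace{\tilde h(\nu_w)-\mathbb E\tilde h(\hat\nu_w)}_{\rm II}+\underbrace{\mathbb E\tilde h(\hat\nu_w)-\tilde h(\hat\nu_w)}_{\rm III}.$$
They are the flow error, the bias and the fluctuation. The next two lemmas assume the hypotheses of Theorem 1.

**Lemma 1.** *With probability at least $1-\delta$, the weight of every represented policy passes, and every passing $w$ has $|{\rm I}|\le4\zeta/(1-\gamma)$ and $|{\rm III}|\le\zeta$ for both criteria.*

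**Lemma 2.** *Every $w$ has ${\rm II}\le0$. If $d_\pi=\mu\cdot w$ with $w\in\mathcal W$, then $\mathbb E\tilde h(\hat\nu_w)\le J_h(\pi)+\Gamma_{\lfloor n_C\rfloor}(h,\nu_\pi)+\zeta$.*

On the event of Lemma 1, every passing $w$ satisfies $J_h(\pi_w)\le U_h(w)$. This gives Theorem 1(a). The weight $w$ of a represented $\pi$ passes and satisfies
$$U_h(w)\le J_h(\pi)+\Gamma_{\lfloor n_C\rfloor}(h,\nu_\pi)+\frac{7\zeta}{1-\gamma}.$$
Under the margin condition it is eligible in step 2. Hence $J_f(\hat\pi)\le U_f(\hat w)\le U_f(w)$, which gives (b). ∎

**The lower bound.** We compare a world whose outcome law is $p$ with a world whose outcome law is a realization of $\hat p_m$. On average their values differ by exactly $\Gamma_m(h,p)$.

When $p$ is diffuse, repeated outcomes distinguish these worlds after about $\sqrt m$ samples. We therefore add a little mass to each world so that repetitions of every multiplicity occur at almost the same rates. Lipschitz continuity ensures that this barely changes $h$.

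For a random measure $M$, let $\mathsf{Poi}(M)$ denote the unconditional law of a Poisson point process with intensity $M$. Write $B_j=B_j(p)$.

**Lemma 3 (Hiding an empirical measure).** *Let $t\ge1$, $\eta\in(0,1]$, $L=\lceil\log_2(400t)\rceil$, $k_0=\lceil\eta t/L\rceil$ and $m\ge24Lt/\eta$. Let $R=\frac1m\sum_{i\le N}\delta_{z_i}$, where $N$ is Poisson with mean $m$ and the $z_i\sim p$ are independent. There are random nonnegative measures $Y^+,Y^-$, independent of $R$, such that*
$$\mathbb E|Y^\pm|\le\eta,\qquad\mathbb E\big\|Y^\pm-|Y^\pm|p\big\|\le2\eta B_{k_0},$$
$$\mathrm{TV}\Big(\mathsf{Poi}\big(t(p+Y^+)\big),\ \mathsf{Poi}\big(t(R+Y^-)\big)\Big)\le0.01.$$

A learner can hedge by randomizing its policy, and mixing independent empirical measures would reduce the gap. We prevent this by making all but one of $K$ choices close to the *same* empirical measure.

**Lemma 4 (Hard priors).** *There is a universal constant $c_0$ with the following property. Let $2\le K\le n_0$ be integers, $\varepsilon\in(0,1]$ and $m\ge c_0K^2n_0\log n_0/\varepsilon$. Put $k=\lceil\varepsilon n_0/(c_0\log n_0)\rceil$ and $\rho=\varepsilon B_k+100/\sqrt m$. Let $H$ be 2-Lipschitz in total variation. There are priors $\Pi_0,\dots,\Pi_K$ on tuples $(P_1,\dots,P_K)\in\Delta(\mathcal Z)^K$ such that, for every $j\ge1$:*

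*(i) The joint laws of $n_0$ draws from each $P_l$ under $\Pi_0$ and under $\Pi_j$ are within $0.02$ in total variation.*

*(ii) The prior $\Pi_j$ can be coupled with $\hat p_m$ so that, with probability at least $0.97$,*
$$\mathrm{TV}(P_j,p)\le\varepsilon,\quad\|P_j-p\|\le\rho,\quad\max_{l\ne j}\|P_l-\hat p_m\|\le\rho,\quad|H(\hat p_m)-\mathbb EH(\hat p_m)|\le\rho.$$

## 5 Examples

For imitation of a known target $p$, the objective is $h=\|\cdot-p\|$, and $\Gamma_m(h,p)=B_m(p)$.

**Corollary 2.** *Let $C\ge2$ and $0\le\alpha<1/2$. Suppose $a_1j^{-\alpha}\le B_j(p)\le a_2j^{-\alpha}$ for $1\le j\le n_C^2$, where $a_1>0$. For all sufficiently large $n_C$, every algorithm has an instance with objective $\|\cdot-p\|$, $|\mathcal W|=2$ and $|\mathcal X|=1$ on which, with probability at least $2/5$, it abstains or loses at least*
$$a_3\,n_C^{-\alpha}(\log n_C)^{-\alpha/(1-2\alpha)}$$
*against a represented policy. The constant $a_3>0$ and the threshold on $n_C$ depend only on $a_1,a_2,\alpha$.*

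**$\ell_q$ criteria.** Take $\|v\|=2^{-1/q}\|v\|_q$ with $1\le q\le2$. Hölder's inequality gives
$$\mathbb E|\hat p_j(z)-p(z)|^q\le(2p(z))^{2-q}(p(z)/j)^{q-1},$$
so $B_j(p)\le j^{1/q-1}$ for every $p$. If $p$ is uniform and $j\le|\mathcal Z|/2$, then $\|\hat p_j-p\|_q\ge\frac12\|\hat p_j\|_q\ge\frac12j^{1/q-1}$. For $q<2$ and fixed $\gamma$ and class sizes, the best state-independent rate is therefore $n_C^{-(1-1/q)}$ up to logarithms. For $q\ge2$ we have $B_j\le j^{-1/2}$, and Theorem 1 gives the rate stated by Zhang et al. [2024].

**Total variation.** Take $p$ uniform on a large set, $K=2$, $\varepsilon=1/48$ and $m=\lfloor|\mathcal Z|/2\rfloor$. Theorem 2(a) gives loss at least $1/8$ unless $n=\Omega(C|\mathcal Z|/\log|\mathcal Z|)$.

**Wasserstein criteria.** Let $\mathcal Z\subset[0,1]^d$ with $d\ge3$, and use the 1-Wasserstein norm for the sup metric. Then $B_j(p)=O_d(j^{-1/d})$ for every $p$ [Fournier and Guillin, 2015]. The uniform law on a sufficiently fine grid attains this order, because $j$ balls of radius $j^{-1/d}/8$ cover at most half of it. The rate is $n_C^{-1/d}$ up to logarithms.

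**Remark 2.** For $\gamma>0$, the hard instances in these examples also fit the formulation of Zhang et al. [2024] with unknown $T$. The outcome law is a known linear function of $d_\pi$, with operator norm $O(1/\gamma)$ in every $\ell_q$. An optimal policy has its weight in the segment $\mathrm{conv}(\mathcal W)$, on which all flow residuals vanish. So no algorithm has a state-independent $n^{-1/2}$ rate when their Lipschitz condition is read in $\ell_q$ with $q<2$.

## 6 Conclusions

Under partial coverage, realizability and completeness, the Jensen gap decides which families of Lipschitz convex criteria are learnable offline. For each individual criterion, the plug-in program pays this gap, and no method avoids it beyond a logarithmic change of sample size at fixed accuracy.

The lower bound is worst-case over MDPs and outcome maps, so additional known structure can still help. We do not show that the term $7\zeta/(1-\gamma)$ is optimal. We also do not treat computation over large classes, or non-Lipschitz criteria such as relative entropy.

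## Appendix

## A Proofs for the Upper Bound

The perspective $\tilde h$ is convex. Adding mass $u$ at one point of a nonzero measure $v$ changes its normalization by at most $u/(|v|+u)$ in total variation. Since $0\le h\le1$, this gives $\tilde h(v+u\delta_z)\ge\tilde h(v)-u$. Convexity gives $\tilde h(v+u\delta_z)\le\tilde h(v)+u$. Both inequalities also hold at $v=0$. Hence $\tilde h$ is 1-Lipschitz in $\ell_1$.

### Proof of Lemma 1

Fix $w$ and let $\bar w=\mathbb E_\mu w$. Let $G$ be any of the $|\mathcal X|+3$ statistics
$$\tfrac1n\textstyle\sum_iw_i,\qquad\tilde f(\hat\nu_w),\qquad\tilde g(\hat\nu_w),\qquad\tfrac12\hat e(w,x)\quad(x\in\mathcal X).$$
Let $G^{(i)}$ be the same statistic with the $i$th summand removed. Then $|G-G^{(i)}|\le w_i/n$.

The $i$th increment of the Doob martingale of $G$ is the conditionally centered version of $\mathbb E[G-G^{(i)}\mid\text{first }i\text{ samples}]$. It is therefore bounded by $2C/n$, and its conditional variance is at most $C\bar w/n^2$.

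Freedman's [1975] inequality says that a martingale with increments bounded by $r$ and total conditional variance at most $v$ deviates by more than $\sqrt{2v\ell}+2r\ell/3$ with probability at most $2e^{-\ell}$. By a union bound, with probability at least $1-\delta$, all these statistics for all $w$ satisfy
$$|G-\mathbb EG|\le\frac\zeta3\sqrt{2\bar w}+\frac{4\zeta^2}{27}.\tag{1}$$

We have $\zeta\le1/3$. If $\frac1n\sum_iw_i\le2$, then (1) forces $\bar w\le3$. Whenever $\bar w\le3$, the right side of (1) is at most $\zeta$. This proves the bound on III. The weight of a represented policy has $\bar w=1$ and $e_w=0$, so it passes.

For a passing $w$, completeness and (1) give $\|e_w\|_1\le4\zeta$. Both $\mu\cdot w$ and $d_{\pi_w}$ have action conditionals $\pi_w$. Let $v$ be the difference of their state marginals, and let $T_{\pi_w}$ be the state transition matrix. Then $e_w=(I-\gamma T_{\pi_w}^\top)v$, so
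$$\|\mu\cdot w-d_{\pi_w}\|_1=\|v\|_1\le\frac{\|e_w\|_1}{1-\gamma}\le\frac{4\zeta}{1-\gamma}.$$
Passing to outcome measures cannot increase the $\ell_1$ distance. This bounds I. ∎

### Proof of Lemma 2

The first claim is Jensen's inequality. For the second, keep sample $i$ independently with probability $w_i/C$. The number $N$ of kept samples is binomial with mean $n_C$. Given $N$, their outcomes $z_1,\dots,z_N$ are independent with law $\nu_\pi$. Extend them to an infinite i.i.d. sequence.

Given the dataset, the mean of $\frac Cn\sum_{j\le N}\delta_{z_j}$ is $\hat\nu_w$. With $m=\lfloor n_C\rfloor$, convexity, homogeneity and Lipschitz continuity give
$$\mathbb E\tilde h(\hat\nu_w)\le\frac Cn\,\mathbb E\tilde h\Big(\sum_{j\le N}\delta_{z_j}\Big)\le\frac Cn\Big(m\big[J_h(\pi)+\Gamma_m(h,\nu_\pi)\big]+\mathbb E|N-m|\Big).$$
The bracket is nonnegative and $Cm/n\le1$. Finally, $\frac Cn\mathbb E|N-m|\le\sqrt{C/n}+C/n\le\zeta$. ∎

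## B Proofs for the Lower Bound

### Proof of Lemma 3

Put $b=L/(12t)$ and $u=1/m$, so that $u\le b$.

**Step 1: matching moments with little mass.** Markov's inequality for polynomials states that every $Q$ of degree at most $L$ satisfies
$$\max_{[0,b]}|Q'|\le\frac{2L^2}{b}\max_{[0,b]}|Q|.$$
Let $I=[b/(4L^2),b]$. On $[0,b/(4L^2)]$, the polynomial varies by at most $\frac12\max_{[0,b]}|Q|$. Hence $\max_{[0,b]}|Q|\le2\max_I|Q|$, and
$$|Q(u)-Q(0)|\le\frac{4L^2u}{b}\max_I|Q|\le2\eta\max_I|Q|.$$
On this finite-dimensional space, the dual unit ball of the norm $\max_I|Q|$ is the convex hull of the signed evaluations at points of $I$. So there is a finitely supported signed measure $\sigma=\sigma^+-\sigma^-$ on $I$, with $|\sigma^+|+|\sigma^-|\le2\eta$, such that $\int Q\,d\sigma=Q(u)-Q(0)$ for all such $Q$.

Taking $Q=1$ shows that $|\sigma^+|=|\sigma^-|\le\eta$. The measures
$$\lambda_0=\delta_0+\sigma^+,\qquad\lambda_1=\delta_u+\sigma^-$$
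have equal moments of orders $0,\dots,L$, and each has mass at most 2.

**Step 2: the random measures.** For a finitely supported measure $\lambda$ on $[0,b]$, define $M_\lambda$ as follows. Start with $\lambda(\{0\})\,p$. For each $x>0$ in the support, add a Poisson number of atoms of size $x$, with mean number $\lambda(\{x\})/x$, at independent locations drawn from $p$.

Set $Y^\pm=M_{\sigma^\pm}$. Then $\mathbb E|Y^\pm|\le\eta$. Moreover, $p+Y^+$ has the law of $M_{\lambda_0}$, and $R+Y^-$ has the law of $M_{\lambda_1}$.

**Step 3: the observations.** In a Poisson process with intensity $tM_\lambda$, an atom of size $x$ produces a Poisson number of points with mean $tx$. Group the atoms by the number $j\ge1$ of points they produce. Count each point coming from $\lambda(\{0\})p$ as a cluster with $j=1$.

By Poisson thinning, the numbers of clusters of size $j$ at location $z$ are independent Poisson variables with means $p(z)A_j(\lambda)$, where
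$$A_j(\lambda)=t\int e^{-tx}\frac{(tx)^{j-1}}{j!}\,\lambda(dx).$$
The observed process is a function of these counts. Two Poisson laws are no farther apart in total variation than their means. The distance to be bounded is therefore at most $\sum_j|A_j(\lambda_0)-A_j(\lambda_1)|$.

Expand the exponential. All terms of degree at most $L$ cancel by Step 1. Summed over $j$, the absolute coefficients of $(tx)^r$ total at most
$$\sum_{i+(j-1)=r}\frac1{i!\,(j-1)!}=\frac{2^r}{r!}.$$
Using $tx\le L/12$ and $r!\ge(r/e)^r$, we obtain
$$\sum_j|A_j(\lambda_0)-A_j(\lambda_1)|\le4t\sum_{r>L}\frac{(L/6)^r}{r!}\le4t\sum_{r>L}2^{-r}=4t\,2^{-L}\le0.01.$$

**Step 4: the seminorm.** For $Y\in\{Y^+,Y^-\}$, write $Y-|Y|p=\sum_ix_i(\delta_{y_i}-p)$. The sizes satisfy $x_i\le b$, and the locations $y_i\sim p$ are independent of them.

Replace each $x_i$ independently by $b$ with probability $x_i/b$, and by zero otherwise. The number $N'$ of remaining atoms has mean at most $\eta/b$. By Jensen's inequality,
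$$\mathbb E\big\|Y-|Y|p\big\|\le b\,\mathbb E[N'B_{N'}],$$
where $0\cdot B_0=0$. If $\eta<b$, then $k_0=1$ and $N'B_{N'}\le N'B_1$. If $\eta\ge b$, then $k_0=\lceil\eta/(12b)\rceil\le\eta/b$, and Facts 1 and 2 give $N'B_{N'}\le(N'+k_0)B_{k_0}$. In either case the bound is at most $2\eta B_{k_0}$. ∎

### Proof of Lemma 4

Apply Lemma 3 with $t=20(K-1)n_0$ and $\eta=\varepsilon/(300K)$. Since $K\le n_0$, we have $L=O(\log n_0)$. For large enough $c_0$, the condition on $m$ in Lemma 3 holds, $k\le k_0\le m$, and $m\ge4000$.

Take $R$, $Y^-$ and copies $Y_1^+,\dots,Y_K^+$ of $Y^+$, all independent. Under $\Pi_0$, let
$$M_l=p+\sum_{i\ne l}Y_i^+\qquad(1\le l\le K).$$
Under $\Pi_j$, keep $M_j$ as above, and for $l\ne j$ let
$$M_l=R+Y^-+\sum_{i\notin\{l,j\}}Y_i^+.$$
In all cases set $P_l=M_l/|M_l|$, with $P_l=p$ if $M_l=0$.

**Part (i).** First observe a Poisson process of intensity $20n_0M_l$ for each $l$. The two priors differ only in the summand shared by the indices $l\ne j$. It is $p+Y_j^+$ under $\Pi_0$ and $R+Y^-$ under $\Pi_j$, and it is independent of all other summands.

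The points due to this summand can be generated from one process with $t$ times its intensity, by assigning each point uniformly to one of the $K-1$ indices. By Lemma 3, the two collections of processes are within $0.01$ in total variation.

Now order each process randomly and keep its first $n_0$ points. The result can be coupled to agree with $n_0$ independent draws from each $P_l$, unless some process has too few points. Under $\Pi_0$ all masses $|M_l|$ are at least 1. Under $\Pi_j$ they are at least $1/2$, except with probability $\mathbb P(|R|<1/2)\le4/m\le0.001$.

Given these masses, a Chernoff bound shows that a shortage has probability at most
$$K\exp\big(n_0-10(1-e^{-1})n_0\big)\le Ke^{-5n_0}\le0.001.$$
The total distance is below $0.02$.

**Part (ii).** Form $\hat p_m$ from the first $m$ terms of the sequence that defines $R$. Let $\mathcal Y$ be the list of $K$ measures $Y^-$ and $Y_i^+$, $i\ne j$. Put
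$$V=\frac{|N-m|}{m}+\sum_{Y\in\mathcal Y}\Big(\big\|Y-|Y|p\big\|+|Y|\,\|\hat p_m-p\|\Big).$$
By independence and Lemma 3, $\mathbb EV\le m^{-1/2}+3K\eta B_k=\rho/100$. Consider four events.

- $2V\le\rho$ fails with probability at most $0.02$, by Markov's inequality.
- $\sum_{Y\in\mathcal Y}|Y|\le\varepsilon$ fails with probability at most $1/300$, for the same reason.
- $|R|\ge1/2$ fails with probability at most $0.001$.
- $|H(\hat p_m)-\mathbb EH(\hat p_m)|\le\rho$ fails with probability at most $10^{-4}$. Indeed, one draw changes $H(\hat p_m)$ by at most $2/m$, so its variance is at most $1/m$.

All four hold with probability at least $0.97$. Assume that they do.

With $Y=\sum_{i\ne j}Y_i^+$, we have $P_j-p=(Y-|Y|p)/(1+|Y|)$. Thus $\mathrm{TV}(P_j,p)\le|Y|\le\varepsilon$ and $\|P_j-p\|\le V\le\rho$.

For $l\ne j$, write $M_l=R+Y$, where $Y$ is a sum of members of $\mathcal Y$. Then
$$P_l-\hat p_m=\frac{(R-|R|\hat p_m)+(Y-|Y|p)+|Y|(p-\hat p_m)}{|R|+|Y|}.$$
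Since $\mathrm{TV}(\hat p_N,\hat p_m)\le|N-m|/\max\{N,m\}$, the first term in the numerator has seminorm at most $|N-m|/m$. Hence $\|P_l-\hat p_m\|\le2V\le\rho$. ∎

### Proof of Theorem 2

Use Lemma 4 with $n_0=\lceil6n_C\rceil$ and $H(v)=h(v)-\theta\|v-p\|$, where $\theta=2/(K+2)$ in part (a). Since $n_0\le7n_C$ and $\log n_0\le4\log n_C$, the choice $c=28c_0$ meets its condition on $m$. Its radius is at most the $\rho$ of the theorem.

On the event in Lemma 4(ii), every $\nu\in\Delta(\mathcal Z)$ with $\|\nu-\hat p_m\|\le\rho+\theta\|\hat p_m-p\|$ satisfies
$$h(\nu)\ge H(\hat p_m)-\rho\ge h(p)+\Gamma_m(h,p)-\theta B_m-2\rho=h(p)+\rho+D(\theta).\tag{2}$$

**The MDP.** There are $K$ actions. The states are a start state $s_0$, an unreachable state $s_\dagger$, and the pairs $(l,z)\in\{1,\dots,K\}\times\mathcal Z$. Action $l$ at $s_0$ leads to $(l,z)$ with $z\sim P_l$. All other states are absorbing.

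A transition into $(l,z)$ has outcome $z$, and the outcomes of other transitions are fixed arbitrarily. A policy that chooses action $l$ at $s_0$ with probability $\omega_l$ has outcome law $\sum_l\omega_lP_l$. Below, $\omega$ refers to the algorithm's output.

Let $\pi_l$ choose $l$ at $s_0$ and action 1 elsewhere. Its occupancy is supported on
$$E_l=\{(s_0,l)\}\cup\{((l,z),1):z\in\mathcal Z\},$$
and these sets are disjoint.

**Part (a).** Set
$$\mu=\frac1C\sum_ld_{\pi_l}+\Big(1-\frac KC\Big)\delta_{(s_\dagger,1)},\qquad\mathcal W=\{C\mathbf 1_{E_l}\}_{l\le K},\qquad\mathcal X=\{0\}.$$
Each $\pi_l$ is represented. Every flow residual is zero, so completeness holds. The behavior policy is uniform at $s_0$ and plays action 1 elsewhere. Apart from the dataset, nothing given to the learner depends on $(P_l)$.

A sample can be generated by choosing a component of $\mu$, choosing whether the transition starts at $s_0$, and making at most one draw from the corresponding $P_l$. The first two choices do not depend on $(P_l)$. Some index needs more than $n_0$ draws with probability at most
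$$Ke^{(e-1)n_C-n_0}\le Ke^{-4n_C}\le0.001.$$
The dataset laws under $\Pi_0$ and $\Pi_j$ are therefore within $0.021$.

Let $F_j$ be the event that the algorithm abstains or has $\omega_j\le\theta$. At most $K/2$ coordinates of a probability vector exceed $\theta=1/(K/2+1)$. Hence some $F_j$ has probability at least $1/2$ under $\Pi_0$. Under $\Pi_j$, it occurs together with the event of Lemma 4(ii) with probability at least $0.5-0.021-0.03>2/5$.

On this intersection, any returned policy has an outcome law to which (2) applies. Also $J_f(\pi_j)=h(P_j)\le h(p)+\rho$ and $\mathrm{TV}(P_j,p)\le\varepsilon$. Averaging over the prior gives one instance with the stated properties, for $\pi=\pi_j$.

**Part (b).** Use the same MDP with $K=2$, but replace $P_1$ by $p$. Set
$$\mu=\Big(1-\frac1C\Big)d_{\pi_1}+\frac1Cd_{\pi_2},\qquad\mathcal W=\Big\{\frac{C}{C-1}\mathbf 1_{E_1},\ C\mathbf 1_{E_2}\Big\},\qquad\mathcal X=\{0\}.$$
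Both policies are represented, and completeness holds. Let $\tau=h(p)+\rho$. Let the objective be the probability of entering a state $(1,z)$, so that $J_f=\omega_1$. The policy $\pi_1$ is always feasible and has $\nu^g_{\pi_1}=p$.

As in part (a), the dataset laws under $\Pi_1$ and $\Pi_2$ are within $0.041$. Let $F$ be the event that the algorithm returns a policy with $\omega_1\le\theta$. Then either $F^c$ has probability at least $0.47$ under $\Pi_2$, or $F$ has probability at least $0.47$ under $\Pi_1$. Intersecting with the event of Lemma 4(ii) leaves probability above $2/5$.

In the first case, $\pi_2$ is feasible, has objective zero, and satisfies $\mathrm{TV}(\nu^g_{\pi_2},p)\le\varepsilon$. The algorithm abstains or loses more than $\theta$ against it.

In the second case, (2) applies to $\omega_1p+\omega_2P_2$ and gives $J_g(\hat\pi)\ge\tau+D(\theta)$. Take $\pi=\pi_1$.

In both cases, averaging over the prior yields the required instance. ∎

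### Proof of Theorem 3

Apply Lemma 4 with total variation, $K=2$, $n_0=n$, $H=h$, and $\varepsilon/12$ in place of $\varepsilon$. For large enough $c'$, its condition on $m$ holds and $\rho\le\varepsilon/6$.

Give the estimator $n$ draws from $P_2$. Their laws under $\Pi_1$ and $\Pi_2$ are within $0.04$. With probability at least $0.97$ in each case,
$$|h(P_2)-h(p)|\le\rho\ \text{ under }\Pi_2,\qquad|h(P_2)-\mathbb Eh(\hat p_m)|\le2\rho\ \text{ under }\Pi_1.$$

Suppose that $|\mathbb Eh(\hat p_m)-h(p)|>2\varepsilon+3\rho$. Consider the event that the estimate is within $\varepsilon+\rho$ of $h(p)$. It has probability at least $2/3-0.03$ under $\Pi_2$ and at most $1/3+0.03$ under $\Pi_1$. This contradicts the bound $0.04$.

The bias is therefore at most $5\varepsilon/2$. By bounded differences, $h(\hat p_m)$ has standard deviation at most $1/(2\sqrt m)\le\varepsilon/2$. ∎

## C Proofs of the Corollaries

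### Proof of Corollary 1

If the limit is zero, run Algorithm 1 with threshold $\tau+\varepsilon$ and $\delta=1/3$. Choose $n\ge81C\ell$ so that $\sup_{h,p}\Gamma_{\lfloor n_C\rfloor}(h,p)+7\zeta/(1-\gamma)\le\varepsilon$. Theorem 1 gives learnability.

Otherwise, by monotonicity, the supremum is at least some $a\in(0,1]$ for every $m$. Choose an even $K\ge16/a$ and set $C=K$. Consider any proposed sample size $n$. We may assume $n\ge K^2$, since an algorithm can ignore samples.

Apply Theorem 2(a) with $\varepsilon=a/48$, an admissible $m$ satisfying $100/\sqrt m\le a/48$, and a pair with $\Gamma_m(h,p)\ge a/2$. Make the constraint vacuous by taking $\tau=1$. With probability at least $2/5$, the algorithm abstains or loses at least $a/2-a/8-a/8=a/4$. Thus $\mathcal F$ is not learnable. ∎

### Proof of Corollary 2

Apply Theorem 2(a) with $K=2$ and $m=\lceil4cn_C\log n_C/\varepsilon\rceil$. The loss is at least
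$$\tfrac12B_m-3\varepsilon B_k-300/\sqrt m.$$
Whenever $m\le n_C^2$, the hypothesis gives
$$\frac{\varepsilon B_k}{B_m}\le\frac{a_2}{a_1}\,\varepsilon^{1-2\alpha}\big(8c^2\log^2n_C\big)^\alpha.$$
Choose $\varepsilon=a_4(\log n_C)^{-2\alpha/(1-2\alpha)}$, with $a_4>0$ small enough that this ratio is at most $1/24$. Then $m\asymp n_C(\log n_C)^{1/(1-2\alpha)}$.

For large $n_C$ we have $m\le n_C^2$ and, because $\alpha<1/2$, also $300/\sqrt m\le B_m/8$. The loss is therefore at least $B_m/4\ge a_1m^{-\alpha}/4$, which is the stated bound. ∎
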